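# How Much Does Patch Averaging Lose? Sharp Oracle Inequalities for Scene-Adapted Plug-and-Play Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scene-adapted plug-and-play (PnP) algorithm of Teodoro, Bioucas-Dias and Figueiredo converges because its denoiser is an average of symmetric contractions acting on overlapping patches. We determine what this structure costs in accuracy. Given the exact patch covariances of any $d$-dimensional scene with patch signal-to-noise ratio $\kappa$, the mean squared error of the denoiser is within a factor $O((\log\kappa/\log\log\kappa)^d)$ of that of the best filter with the same footprint, whatever the patch and image sizes. No choice of mixture components or weights improves this order. For stationary scenes of unrestricted power, the worst-case factor is bounded by an absolute constant in one dimension, but equals the number of pixels in the footprint in higher dimensions. We also construct a local proximity operator that is within a constant factor of any given local filter, and we apply the results to deblurring from blurred/noisy image pairs.

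## I. Introduction

Many image denoisers estimate all the overlapping patches of an image and then average the results. The averaging is cheap, and it preserves non-expansiveness. This makes it attractive in *plug-and-play* (PnP) methods [2], [3], where a denoiser replaces a proximity operator in an algorithm such as the *alternating direction method of multipliers* (ADMM).

Teodoro, Bioucas-Dias and Figueiredo [1] learn a *Gaussian mixture model* (GMM) from a second image of the scene and freeze the mixture weights of each patch. Each patch filter is then a symmetric matrix with spectrum in $[0,1]$. Hence the whole denoiser is a proximity operator, and PnP-ADMM converges. Later work covers other linear denoisers [4], deep patch denoisers [5], convergence as the noise vanishes [6], and recovery bounds for posterior-mean denoisers [7].

Because the denoiser of [1] is linear, local and adapted to a single scene, it has a natural benchmark: the best linear filter for that scene with the same footprint. Three questions follow.

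- **(a)** If the adaptation is perfect, how far from this benchmark can the denoiser be?
- **(b)** Can other covariances or weights do better?
- **(c)** Is the loss due to averaging, or to being a proximity operator?

Patch aggregation has been compared experimentally with global optimization [8] and described as a fusion of patch models [9]. The effect of the window size on optimal denoising of natural images is studied in [10], and oracle bounds for non-local means on cartoon images are given in [11]. The closest mathematical work concerns one-dimensional shift-invariant models. Building on [12], Ostrovskii [13, Prop. 2.1] averages the rows of the projector onto the patches of a shift-invariant subspace, and bounds the resulting filter by the dimension of the subspace. That filter is a noiseless version of the one studied here. Avron *et al.* [14] bound the pointwise leverage of a stationary signal from above by its statistical dimension. Question (a) requires an inequality in the opposite direction, from the error of a filter to the statistical dimension of the patches. We know of no earlier bound of this kind for arbitrary scenes.

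Our results are as follows.

- **(i)** For every scene, perfect adaptation loses at most a factor of order $(\log\kappa/\log\log\kappa)^d$. On some scenes, every average of symmetric positive semi-definite (p.s.d.) patch contractions loses this much.
- **(ii)** Stationarity reduces the loss to a constant for signals, but not for images.
- **(iii)** A different aggregation rule loses only a constant factor and retains the convergence guarantee of [1].

Section II describes the setting. Sections III, IV and V present (i), (ii) and (iii), and Section VI applies them to image pairs. Section VII concludes. The longer proofs are in the appendices.

## II. Patch-Averaged Denoisers and Local Filters

### A. Scenes and Risk

Pixels form the periodic grid $\mathbb Z_N^d$, with the $\ell_\infty$ distance and $n=N^d$ points. We observe $y=x+\xi$. The noise $\xi$ is independent of $x$, has zero mean, and has covariance $I$ after rescaling. A *scene* is a non-zero second-moment matrix $\Sigma=\mathbb E\,xx^T=XX^T$. The expectation may be conditional on a guide image, and $x$ may be deterministic. The *risk* of a matrix $G$ is

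$$\mathcal R(G)=\mathbb E\|Gy-x\|^2=\|G\|_F^2+\|(I-G)X\|_F^2. \tag{1}$$

We say that $G$ has *radius* $r$ if $G_{uv}=0$ whenever $u$ and $v$ are more than $r$ apart. Let $\mathcal R_r>0$ be the least risk of such a matrix. For zero-mean Gaussian $x$ and $\xi$, this is also the least risk of any nonlinear estimator with that receptive field.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $A_Q$ consists of the rows of $A$ indexed by $Q$. The positive constants $c_d$ and $C_d$ depend only on $d$.

### B. The Scene-Adapted Denoiser

Patches are cubes of side $p$, with $n_p=p^d$ pixels. We assume $p\le4r<N$. The matrix $P_i$ extracts the $i$-th of the $n$ patches, so that $\sum_iP_i^TP_i=n_pI$. Let $\mathcal W_p$ be the set of matrices

$$W=\frac1{n_p}\sum_iP_i^TF_iP_i,\qquad 0\preceq F_i\preceq I. \tag{2}$$

These have radius $p-1$ and satisfy $0\preceq W\preceq I$. Every symmetric $V$ with $0\preceq V\preceq I$ is the proximity operator of a closed, proper, convex function $\phi_V$ [1, Thm. 2].

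The denoiser of [1] has $F_i=\sum_j\beta_j^iC_j(C_j+\sigma^2I)^{-1}$, where each $\beta^i$ is a probability vector. It belongs to $\mathcal W_p$ for all covariances, weights and $\sigma>0$. *Perfect adaptation* assigns to each patch its own covariance $\Sigma_i=P_i\Sigma P_i^T$. With $f(t)=t/(1+t)$, this gives

$$W_\Sigma=\frac1{n_p}\sum_iP_i^Tf(\Sigma_i)P_i .$$

The *patch SNR* of the scene is $\max_i\|\Sigma_i\|$.

Two benchmarks are of special interest. For $r=p-1$, the competitor has the same footprint as $W_\Sigma$. For $p=2r+1$, the optimal competitor uses the same Wiener filters $f(\Sigma_i)$ but keeps only the central pixel of each patch.

### C. Statistical Dimension

For a matrix $A$, let $\nu(A)=\operatorname{tr}f(AA^T)=\operatorname{tr}f(A^TA)$. The following facts are standard.

**Lemma 1.** *We have*

$$\nu(A)=\min_F\ \|F\|_F^2+\|(I-F)A\|_F^2, \tag{3}$$

*where $F$ may be complex. Consequently, $\nu(A)\le\operatorname{rank}A'+\|A-A'\|_F^2$ for every $A'$, and*

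$$\mathcal R(W_\Sigma)\le\frac1{n_p}\sum_i\nu(P_iX)=\operatorname{tr}W_\Sigma. \tag{4}$$

*Proof.* Completing the square shows that the minimizer in (3) is $f(AA^T)$. For the second claim, take $F$ to be the orthogonal projector onto the range of $A'$. Finally, the error of $W_\Sigma$ at a pixel is the average of $n_p$ patch errors, so Jensen's inequality gives (4). ∎

## III. How Far Is Patch Averaging from the Best Local Filter?

### A. An Oracle Inequality for Every Scene

By (4), it suffices to show that an accurate local filter forces the patches to have small statistical dimension. The difficulty is that the filter may predict a patch from much stronger pixels outside it. Those pixels may be predicted from still stronger ones, and so on. The next lemma, proved in Appendix A, limits the length of such a chain.

**Lemma 2.** *Let $G$ have radius $r$, let $X$ be any matrix with $n$ rows, and put $E=(I-G)X$. Let $Q$ be a set of pixels, and let $U_t$ be the set of pixels within distance $tr$ of $Q$. If $k\ge2$ is an integer and $\|X_{U_k}\|^2\le k^k$, then*

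$$\nu(X_Q)\le36\left(\|G_{U_{k-1}}\|_F^2+\|E_{U_{k-1}}\|_F^2\right).$$

Write $\ell(\kappa)=\log\kappa/\log\log\kappa$.

**Theorem 1.** *Let $\kappa\ge4^{d+1}$, and let $k\ge2$ be the least integer with $k^k\ge(2k+1)^d\kappa$. Every scene with patch SNR at most $\kappa$ satisfies*

$$\mathcal R(W_\Sigma)\le\operatorname{tr}W_\Sigma\le36\big[(2k-1)\lceil r/p\rceil\big]^d\,\mathcal R_r\le C_d\Big[\frac rp\,\ell(\kappa)\Big]^d\mathcal R_r .$$

*Proof.* Let $G$ attain $\mathcal R_r$. Put $m=\lceil r/p\rceil$ and $\tilde X=m^{-d/2}X$. Tile a cube $Q$ of side $mp\le N$ by $m^d$ patches. Since $T\mapsto\operatorname{tr}f(T)$ is concave on p.s.d. matrices,

$$\frac1{m^d}\sum_{i\text{ in the tiling}}\nu(P_iX)\le\operatorname{tr}f\big(m^{-d}X_Q^TX_Q\big)=\nu(\tilde X_Q). \tag{5}$$

The set $U_k$ is covered by $(2k+1)^dm^d$ patches. Hence $\|\tilde X_{U_k}\|^2\le(2k+1)^d\kappa\le k^k$, and Lemma 2 applies to $\tilde X$.

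Sum (5) over the $n$ positions of $Q$. The left side sums to $n_p\operatorname{tr}W_\Sigma$. Each pixel belongs to $U_{k-1}$ for at most $[(2k-1)mp]^d$ positions, so the right side sums to at most $36[(2k-1)mp]^d\mathcal R(G)$. The last inequality of the theorem follows from $m\le4r/p$ and $k=O_d(\ell(\kappa))$. ∎

Approximate adaptation is enough. Suppose that $\sigma=1$ and that $a^{-1}\Sigma_i\preceq C_j\preceq a\Sigma_i$ whenever $\beta_j^i>0$, for some $a\ge1$. The risk of $f(C_j)$ on patch $i$ is then at most $a\operatorname{tr}f(C_j)\le a^2\operatorname{tr}f(\Sigma_i)$. By convexity, the frozen GMM denoiser has risk at most $a^2\operatorname{tr}W_\Sigma$.

### B. No Choice of Patch Filters Does Better

The next theorem, proved in Appendix B, allows the patch filters to be chosen with knowledge of the clean image. It uses only the property $0\preceq F_i\preceq I$, on which the convergence proof of [1] rests.

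**Theorem 2.** *Let $p\le4r$ and $\kappa\ge4^{d+1}$. For all large $N$, there is a deterministic image with patch SNR at most $\kappa$ such that*

$$\mathcal R_r\le2\qquad\text{and}\qquad\mathcal R(W)\ge c_d\Big[\frac rp\,\ell(\kappa)\Big]^d\quad\text{for every }W\in\mathcal W_p .$$

Theorems 1 and 2 answer questions (a) and (b).

**Corollary 1.** *Let $p\le 4r$ and $\kappa\ge4^{d+1}$. Taking suprema over all image sizes and all scenes with patch SNR at most $\kappa$,*

$$\sup\frac{\mathcal R(W_\Sigma)}{\mathcal R_r}\ \asymp\ \sup\min_{W\in\mathcal W_p}\frac{\mathcal R(W)}{\mathcal R_r}\ \asymp\ \left(\frac rp\cdot\frac{\log\kappa}{\log\log\kappa}\right)^d,$$

*with constants depending only on $d$.*

## IV. Stationary Scenes

The image in Theorem 2 varies rapidly in amplitude, so one might expect stationarity to remove the loss. A scene is *stationary* if

$$\Sigma_{uv}=\int e^{\mathrm i\omega\cdot(u-v)}\,d\mu(\omega)$$

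for a symmetric non-negative measure $\mu$ on the grid frequencies. Let $e_\omega=(e^{\mathrm i\omega\cdot u})_{u\in\{0,\dots,p-1\}^d}$. Then $\Sigma_i=\int e_\omega e_\omega^*\,d\mu$ for every $i$.

The risk (1) is strictly convex, so the optimal filter of radius $r$ is unique. By stationarity, it is therefore a convolution. A convolution $G$ with frequency response $g$ has

$$\mathcal R(G)/n=\|g\|_2^2+\int|1-g|^2\,d\mu, \tag{6}$$

where $\|g\|_2^2$ is the sum of the squared moduli of its coefficients.

### A. One Dimension

The following lemma is proved in Appendix C.

**Lemma 3.** *Let $d=1$, and let $g$ be a trigonometric polynomial of degree at most $R$, where $R\ge p$. There is a subspace $\mathcal V\subset\mathbb C^p$ such that $\dim\mathcal V\le5000R\|g\|_2^2$ and*

$$\operatorname{dist}(e_\omega,\mathcal V)\le2\sqrt p\,|1-g(\omega)|\quad\text{for all real }\omega. \tag{7}$$

**Theorem 3.** *If $d=1$, every stationary scene satisfies $\mathcal R(W_\Sigma)\le5000\lceil r/p\rceil\,\mathcal R_r$, whatever its SNR.*

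*Proof.* Apply Lemma 3 to the optimal $g$, with $R=\max(p,r)$. Using the orthogonal projector onto $\mathcal V$ in (3), and then (4), we get

$$\mathcal R(W_\Sigma)/n\le5000(R/p)\|g\|_2^2+4\int|1-g|^2\,d\mu .$$

Comparing with (6) gives the claim. ∎

### B. Two or More Dimensions

For images, the conclusion is the opposite. The proof is in Appendix D.

**Theorem 4.** *Let $d\ge2$, $2\le p\le2r+1$ and $n_r=(2r+1)^d$. Put $\delta=1$ if $p=2r+1$, and $\delta=0$ otherwise.*

- **(i)** *Every stationary scene satisfies $\mathcal R(W_\Sigma)\le n_r\mathcal R_r$.*
- **(ii)** *For every $\eta>0$, there are an image size and a stationary scene such that*

$$\frac{\mathcal R_r}n\le\frac{1+\eta}{n_r}\qquad\text{and}\qquad\frac{\mathcal R(W)}n\ge\Big(1-\frac\delta{n_p}\Big)^2-\eta\quad\text{for every }W\in\mathcal W_p .$$

Thus, for equal footprints, the supremum of $\mathcal R(W_\Sigma)/\mathcal R_{p-1}$ over stationary scenes is exactly $(2p-1)^d$. For the $8\times8$ patches used in [1], it is $225$.

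With $7\times7$ patches, there are stationary textures on which averaging leaves an error above 95% of the noise variance, while the central pixels of the same patch estimates leave under 2.1%. By Theorem 1, a large loss requires a large SNR.

## V. A Proximity Operator with Constant Loss

The optimal local filter need not be symmetric or non-expansive, so the guarantee of [1] does not cover it. We now convert any filter $G$ of radius $r$ into one that is covered.

Cut each axis into intervals with lengths between $r$ and $2r-1$. This partitions the pixels into boxes. For each box $Q$, at most $3^d$ boxes lie within distance $r$ of $Q$. Let $A=G+G^T$, with blocks $A_{QQ'}$, and define the block-diagonal matrices

$$D_1=\bigoplus_Q\sum_{Q'}\big(A_{QQ'}A_{QQ'}^T\big)^{1/2},\qquad D_2=3^d\bigoplus_QG_QG_Q^T .$$

The new denoiser is

$$V=I-(I-G)^T(I+D_1+D_2)^{-1}(I-G). \tag{8}$$

**Theorem 5.** *The matrix $V$ is symmetric, has radius $4r-2$, and satisfies $0\preceq V\preceq I$. For every scene, $\mathcal R(V)\le25\cdot3^d\,\mathcal R(G)$.*

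*Proof.* The radius is at most $r+(2r-2)+r$. For any vector $z$, the singular value decomposition of $A_{QQ'}$ gives

$$2|z_Q^TA_{QQ'}z_{Q'}|\le z_Q^T\big(A_{QQ'}A_{QQ'}^T\big)^{1/2}z_Q+z_{Q'}^T\big(A_{Q'Q}A_{Q'Q}^T\big)^{1/2}z_{Q'} .$$

Summing over $Q$ and $Q'$ gives $\pm A\preceq D_1$. At each pixel, at most $3^d$ of the vectors $G_Q^Tz_Q$ are non-zero, so $GG^T\preceq D_2$.

Put $S=(I+D_1+D_2)^{-1/2}$ and $K=S(I-G)$. Then

$$0\preceq I-KK^T=S(D_1+A+D_2-GG^T)S\preceq2SD_1S+SD_2S. \tag{9}$$

Hence $\|K\|\le1$, and $V=I-K^TK$ lies between $0$ and $I$. Moreover, $\|(I-V)x\|\le\|Kx\|\le\|(I-G)x\|$ for all $x$, so the bias does not increase.

For the variance, note that $\|D_1\|_F^2\le3^d\|A\|_F^2\le4\cdot3^d\|G\|_F^2$. Since $0\preceq SD_2S\preceq I$, we also have $\|SD_2S\|_F^2\le\operatorname{tr}D_2=3^d\|G\|_F^2$. The matrices $V$ and $I-KK^T$ have the same eigenvalues, so (9) yields $\|V\|_F\le5\cdot3^{d/2}\|G\|_F$. ∎

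This answers question (c). Take $G$ to be the central-pixel filter, which requires only patch covariances. Then $V$ is a local proximity operator with risk $O_d(\mathcal R_r)$ at every SNR. By Theorem 2 with $p=4r$, patch averages cannot achieve this, even with a slightly larger footprint than $V$.

## VI. Application to Deblurring Image Pairs

### A. Formulation

In the image-pair problem of [1], we observe $y_n=x+\xi_n$ and $y_b=Bx+\xi_b$. The noises are independent and white, with variances $1$ and $\sigma_b^2$. Set the parameters of [1] to $\lambda=\rho=\tau=\sigma_b^2$, which matches the denoiser to the noise level of $y_n$. With a symmetric denoiser $0\preceq V\preceq I$, PnP-ADMM converges to

$$\hat x=\arg\min_z\ \frac{\|Bz-y_b\|^2}{2\sigma_b^2}+\frac{\|z-y_n\|^2}2+\phi_V(z).$$

Let $\mathcal E(V)=\mathbb E\|\hat x-x\|^2$. Let $\mathcal E_r$ be the least risk of a fusion rule $G_1y_n+G_2y_b$ for which $G_1+G_2B$ has radius $r$. Finally, put $H=B^TB/\sigma_b^2$ and $\chi=1+\|H\|$.

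### B. Risk of the PnP Limit

**Proposition 1.** *For every scene and every such $V$,*

$$\chi^{-2}\,\frac{\mathcal R(V)}{\mathcal R_r}\le\frac{\mathcal E(V)}{\mathcal E_r}\le\frac54\chi^2\,\frac{\mathcal R(V)}{\mathcal R_r}.$$

*Proof.* The optimality condition is $\hat x=V(y_n+B^Ty_b/\sigma_b^2-H\hat x)$. Therefore

$$\hat x-x=L\xi'-(I+VH)^{-1}(I-V)x,$$

where $\xi'$ has covariance $I+H$ and

$$L=(I+VH)^{-1}V=V^{1/2}(I+V^{1/2}HV^{1/2})^{-1}V^{1/2}.$$

Since $0\preceq L\preceq V$, the variance is at most $\chi\|V\|_F^2$. Applying $s/(1+s^2)\le1/2$ to the singular values of $V^{1/2}H^{1/2}$ gives $\|LH\|\le\frac12\|H\|^{1/2}$. Thus $\|(I+VH)^{-1}\|^2=\|I-LH\|^2\le\frac54\chi$. In the other direction, $\|I+VH\|\le\chi$, and the variance is at least $\|L\|_F^2$. It follows that

$$\chi^{-2}\mathcal R(V)\le\mathcal E(V)\le\tfrac54\chi\,\mathcal R(V).$$

The filter $G_1+G_2B$ has the same bias as the fusion rule, and $\|G_1+G_2B\|_F^2\le\chi(\|G_1\|_F^2+\sigma_b^2\|G_2\|_F^2)$. Hence $\mathcal R_r/\chi\le\mathcal E_r$. Taking $G_2=0$ gives $\mathcal E_r\le\mathcal R_r$. ∎

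For bounded $\chi$, the worst-case loss of the scene-adapted PnP limit therefore has the order given in Corollary 1. With the denoiser (8), built from the optimal $G$, the loss is bounded independently of the SNR.

## VII. Conclusion

We determined, up to constants depending only on the dimension, the worst-case loss of the scene-adapted denoiser of [1] relative to the best local filter. The loss grows slowly with the SNR and cannot be removed by a better mixture model. It can be removed by changing the aggregation rule, without giving up convergence.

The constants in the upper bounds were not optimized and are too large to predict performance with $8\times8$ patches. We did not analyze the error made in learning the covariances. Two problems remain open: the sharp dependence on $\kappa$ for stationary images, and the sharp dependence on $\chi$, which matters when the blurred image is nearly noiseless.

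## Appendix A: Proof of Lemma 2

Passing through nested neighborhoods to obtain low-rank approximations is a familiar device for elliptic equations [15]. Here, the Frobenius norm of $G$ takes the place of elliptic regularity.

Let $S_0=Q$, $S_t=U_t\setminus U_{t-1}$ and $U=U_{k-1}$. The rows of $G$ indexed by $S_t$ are supported in $S_{t-1}\cup S_t\cup S_{t+1}$, where $S_{-1}=\emptyset$. Put $a_t=\|G_{S_t}\|_F^2$ and $a=\sum_{t<k}a_t=\|G_U\|_F^2$.

*Removing the large singular values.* For $t<k$, write $G_{S_t}=G_t'+G_t''$, where $G_t'$ is the part of the singular value decomposition with singular values above $1/4$. Then

$$\operatorname{rank}G_t'\le16a_t,\qquad\|G_t''\|\le1/4,\qquad\|G_t''\|_F^2\le a_t .$$

The matrix $G_t''$ is a left projection of $G_{S_t}$, so it is supported in the same three layers.

Stack these blocks into $G'$ and $G''$. Let $T$ and $J$ consist of the columns of $G''$ indexed by $U$ and by $S_k$, respectively. From $X=GX+E$, we obtain

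$$(I-T)X_U=G'X+E_U+JX_{S_k}. \tag{10}$$

Each layer of columns meets at most three block rows, so $\|T\|\le\sqrt3/4<1/2$. Therefore $\|(I-T')^{-1}\|\le2$ for every principal submatrix $T'$ of $T$, including $T$ itself.

*Factoring the boundary term.* Let $Z$ consist of the rows of $(I-T)^{-1}J$ indexed by $Q$. Given a vector $v_k$ on $S_k$, write $(I-T)^{-1}Jv_k=(v_0,\dots,v_{k-1})$ by layers. Let $T^{(t)}$ be the principal submatrix of $T$ on $U_t$, and let $G''_{t,t+1}$ consist of the columns of $G_t''$ indexed by $S_{t+1}$. The equations indexed by $U_t$ read

$$(I-T^{(t)})(v_0,\dots,v_t)=(0,\dots,0,G''_{t,t+1}v_{t+1}).$$

Thus $v_t=Z_tv_{t+1}$ for a matrix $Z_t$ with $\|Z_t\|_F^2\le4a_t$, and $Z=Z_0Z_1\cdots Z_{k-1}$. If a layer is empty, then $Z=0$.

Let $s_j$ denote singular values in decreasing order, padded with zeros. Horn's inequality [17, Thm. 3.3.4] states that $\prod_{i\le j}s_i(AA')\le\prod_{i\le j}s_i(A)s_i(A')$. Together with two applications of the arithmetic–geometric mean inequality, it gives

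$$s_j(Z)^2\le\prod_{t<k}\Big(\prod_{i\le j}s_i(Z_t)^2\Big)^{1/j}\le\prod_{t<k}\frac{4a_t}j\le\Big(\frac{4a}{kj}\Big)^k .$$

Since $k\ge2$ and $\sum_{j\ge j_0}j^{-2}\le2/j_0$,

$$\sum_{j>4a}s_j(Z)^2\le k^{-k}\sum_{j>4a}(4a/j)^2\le8a\,k^{-k}.$$

By hypothesis, $\|X_{S_k}\|^2\le k^k$. Hence $ZX_{S_k}$ is within Frobenius distance $\sqrt{8a}$ of a matrix of rank at most $4a$.

*Conclusion.* By (10), $X_Q$ is within Frobenius distance $2\|E_U\|_F+\sqrt{8a}$ of a matrix of rank at most $16a+4a$. Lemma 1 gives

$$\nu(X_Q)\le20a+8\|E_U\|_F^2+16a\le36\big(a+\|E_U\|_F^2\big).\qquad∎$$

## Appendix B: Proof of Theorem 2

*The image.* Let $h=\lceil p/4\rceil$, so that $h\le r$ and $h\le p\le4h$. Let $b\ge1$ be the largest integer with $(2b-1)h\le r$. Then $3bh\ge(2b+1)h>r$, so $b>r/(3p)$. Let $M\ge1$ be the largest integer with $4^dM^{2d(M-1)}\le\kappa$. Then $M\ge c_d\,\ell(\kappa)$. Put $\theta=M^{d/2}$ and $v=\theta^{2(M-1)}$, and take $N\ge Mbh+4r$.

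The image vanishes except at the $s=(Mb)^d$ *spikes* $ha$, where $a\in\{0,\dots,Mb-1\}^d$. The spike $ha$ belongs to the group $\alpha=\lfloor a/b\rfloor\in\{0,\dots,M-1\}^d$, and its value is

$$x_{ha}=v\,\theta^{-\|\alpha\|_\infty}\in[\sqrt v,\,v].$$

A patch contains at most $4^d$ spikes, so the patch SNR is at most $4^dv^2\le\kappa$.

*A good filter.* Estimate every pixel that is not a spike by zero. Estimate each spike of group $0$ by the mean of $y$ over that group. For $\alpha\ne0$, use $\theta^{-1}$ times the mean of $y$ over the group $\alpha'$ defined by $\alpha_j'=\max(\alpha_j-1,0)$.

Since $\|\alpha'\|_\infty=\|\alpha\|_\infty-1$, this filter is unbiased. Its radius is at most $(2b-1)h\le r$. Group $0$ contributes total variance $1$, and every other group contributes $\theta^{-2}$. Hence $\mathcal R_r\le1+M^d\theta^{-2}=2$.

*Patch averages.* If $0\preceq F\preceq I$, then $z=Fz+(I-F)z$ and the Cauchy–Schwarz inequality give

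$$z_u^2\le2F_{uu}\|z\|^2+2z^T(I-F)z. \tag{11}$$

Assign to each spike $u$ the $h^d$ patches whose first corner lies in $u-\{0,\dots,h-1\}^d$. No patch is assigned twice. Each assigned patch contains $u$, and all its spikes are coordinatewise at least $u$. Their values are therefore at most $x_u$, so $\|P_ix\|^2\le4^dx_u^2$.

Apply (11) to such a patch and divide by $x_u^2\ge v$:

$$1\le2\cdot4^d\,(P_i^TF_iP_i)_{uu}+\frac2v\,x^TP_i^T(I-F_i)P_ix .$$

Sum over all assigned patches and divide by $n_p$. The terms of the remaining patches are non-negative, and $h/p\ge1/4$. Hence

$$4^{-d}s\le2\cdot4^d\sum_{u\text{ spike}}W_{uu}+\frac2v\,x^T(I-W)x .$$

The sum is at most $\sqrt s\,\|W\|_F$. Since $\|x\|\le v\sqrt s$, the last term is at most $2\sqrt s\,\|(I-W)x\|$. Therefore $4^{-d}s\le4^{d+1}\sqrt{s\,\mathcal R(W)}$, that is,

$$\mathcal R(W)\ge4^{-4d-2}(Mb)^d .$$

The lower bounds on $M$ and $b$ complete the proof. ∎

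## Appendix C: Proof of Lemma 3

We separate good and bad frequencies by means of derivatives, as in Kovrijkine's proof of the Logvinenko–Sereda theorem [16]. Define the continuous function $\Gamma\ge0$ by

$$\Gamma(\omega)^2=\sum_{j\ge0}(2R)^{-2j}|g^{(j)}(\omega)|^2 .$$

By Parseval's identity, the mean of $\Gamma^2$ over the circle is at most $\frac43\|g\|_2^2$. The open set $O=\{\Gamma>1/4\}$ therefore has length at most $135\|g\|_2^2$. Taylor's formula gives

$$|g(z)|\le\Gamma(\omega)\,e^{2R|z-\omega|}\qquad(z\in\mathbb C). \tag{12}$$

If $O$ is the whole circle, then $p\le R\le22R\|g\|_2^2$, and we take $\mathcal V=\mathbb C^p$.

Otherwise, note that (7) holds for any $\mathcal V$ at points where $|g|\le1/2$. It remains to treat the component arcs $(\omega_0,\omega_0+\Delta)$ of $O$ that contain a point where $|g|>1/2$. Fix such an arc and put $t=R\Delta$. Since $\Gamma(\omega_0)\le1/4$, inequality (12) forces $e^{2t}>2$, so $t>1/3$. In particular, there are finitely many such arcs.

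*The zeros of $1-g$.* Let $q(w)=1-g(\omega_0+\Delta w)$. Then $|q(0)|\ge3/4$ and $|q(w)|\le\frac54e^{2t|w|}$. By Jensen's formula on $|w|\le4$, the number of zeros of $q$ in $|w|<2$ is at most $\log_2(\frac53e^{8t})\le14t$.

Let $\mathcal B$ be the Blaschke product of the disc $|w|<2$ with these zeros. The function $q/\mathcal B$ has no zeros in the disc. Its modulus is at most $A=\frac54e^{4t}$ there, and at least $3/4$ at the origin. Harnack's inequality for $\log(A/|q/\mathcal B|)$ gives

$$|q/\mathcal B|\ge A\Big(\frac3{4A}\Big)^3\ge\frac14e^{-8t}\qquad(|w|\le1). \tag{13}$$

*The subspace.* For $c\in\mathbb C^p$, let $\psi_c(w)=c^*e_{\omega_0+\Delta w}$. Require $\psi_c$ to vanish at the zeros of $\mathcal B$, with multiplicity, and to order $j=\lceil15t\rceil+1$ at the origin. These conditions say that $c$ is orthogonal to at most $29t+2\le35t$ vectors. Let $\mathcal V$ be the span of these vectors over all the arcs. Then

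$$\dim\mathcal V\le35R\cdot135\|g\|_2^2\le5000R\|g\|_2^2 .$$

Let $c$ be a unit vector orthogonal to $\mathcal V$. Since $p\le R$, we have $|\psi_c|\le\sqrt p\,e^{2t}$ on $|w|\le2$. Apply the maximum principle to $\psi_c(w)/[\mathcal B(w)(w/2)^j]$, and then use (13). For $|w|\le1$,

$$|\psi_c|\le\sqrt p\,e^{2t}2^{-j}|\mathcal B|\le4\sqrt p\,e^{10t}2^{-j}|q|\le2\sqrt p\,|q|,$$

because $e^{10}<2^{15}$. Taking the supremum over $c$ proves (7) on each arc. ∎

## Appendix D: Proof of Theorem 4

**(i)** Let $v=\Sigma_{uu}$. By (4) and the concavity of $f$, we have $\mathcal R(W_\Sigma)/n\le v/(1+v)$. The optimal $g$ satisfies $|g|\le\theta$, where $\theta=\sqrt{n_r}\,\|g\|_2$. Hence (6) gives

$$\frac{\mathcal R_r}n\ge\frac{\theta^2}{n_r}+v(1-\theta)_+^2\ge\frac v{1+n_rv}.$$

The ratio is at most $(1+n_rv)/(1+v)\le n_r$.

**(ii)** We may assume $\eta<1$. We use the following form of Bertini's theorem [18, Thm. 6.3]. If a morphism from a smooth irreducible complex variety to an affine space has image of dimension at least two, then the inverse image of a generic affine hyperplane is a smooth irreducible scheme.

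*The filter.* Apply this theorem to $(\mathbb C^*)^d$ and the functions $z^a+z^{-a}$, for $0<\|a\|_\infty\le r$. The image has dimension $d\ge2$. Consider the Laurent polynomials $q=\sum_{\|a\|_\infty\le r}q_az^a$ with $q_a=q_{-a}$. Outside a proper algebraic set of coefficients, the zero set of $q$ is irreducible, the gradient of $q$ does not vanish on it, and every $q_a$ is non-zero.

Real coefficient vectors outside this algebraic set are dense among real coefficient vectors. We can therefore choose such a polynomial $q=1-g$, with real coefficients, so that $g$ is close to $(1+\eta/4)\,n_r^{-1}\sum_az^a$. Set $z_j=e^{\mathrm i\omega_j}$. Then $\|g\|_2^2<(1+\eta)/n_r$. The function $g$ is real for real $\omega$, exceeds $1$ at $\omega=0$, and has mean less than $1$. Hence the set $\mathcal Z$ of real frequencies where $g=1$ is non-empty and symmetric.

*Patches with frequencies in $\mathcal Z$.* Suppose that a polynomial $\psi$, of degree at most $p-1$ in each $z_j$, vanishes on $\mathcal Z$. Near a point of $\mathcal Z$, the implicit function theorem describes $\{q=0\}$ as a holomorphic graph over $d-1$ of the variables $\omega_j$, and this graph is real for real arguments. So $\psi$ vanishes on an open piece of $\{q=0\}$. By irreducibility, it vanishes on the whole of it.

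Since its gradient does not vanish on its zero set, $q$ is square-free. Thus $q$ divides $\psi$ as a Laurent polynomial. In each variable, the exponents of $q$ span an interval of length $2r\ge p-1$, and these lengths add under multiplication. Consequently, the polynomials $\psi$ form a space of dimension at most $\delta$. Equivalently, the vectors $e_\omega$ with $\omega\in\mathcal Z$ span a space of dimension at least $n_p-\delta$.

*The scene.* Choose a finitely supported symmetric probability measure $\mu_0$ on $\mathcal Z$ such that $C_0=\int e_\omega e_\omega^*\,d\mu_0$ has $n_p-\delta$ eigenvalues greater than some $\gamma>0$. Fix $v>0$. For $N$ large enough, we can round the frequencies symmetrically to the grid while preserving both this eigenvalue bound and the inequality

$$\|g\|_2^2+v\int|1-g|^2\,d\mu_0<(1+\eta)/n_r .$$

Take $\mu=v\mu_0$. By (6), $\mathcal R_r/n\le(1+\eta)/n_r$.

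*Patch averages.* Let $W\in\mathcal W_p$. We may assume $\mathcal R(W)\le n$, since otherwise there is nothing to prove. With $\bar F=n^{-1}\sum_iF_i$,

$$\frac{nv}{n_p}\operatorname{tr}[(I-\bar F)C_0]=\operatorname{tr}[(I-W)\Sigma]\le\|X\|_F\,\|(I-W)X\|_F\le n\sqrt v .$$

We have $C_0\succeq\gamma\Pi$ for an orthogonal projector $\Pi$ of rank $n_p-\delta$. Since $0\preceq\bar F\preceq I$,

$$\frac{\operatorname{tr}W}n=\frac{\operatorname{tr}\bar F}{n_p}\ge\frac{\operatorname{tr}(\bar F\Pi)}{n_p}\ge1-\frac\delta{n_p}-\frac1{\gamma\sqrt v}.$$

Finally, $\mathcal R(W)/n\ge\|W\|_F^2/n\ge(\operatorname{tr}W/n)^2$. The number $\gamma$ was fixed before $v$, so choosing $v$ large proves the claim. ∎
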